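# Mean Field LQG Social Optimization: Sharp Plant-Independent Conditions for Sampling the Mean Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear quadratic Gaussian social control with multiplicative noise, the model-free method of Xu, Wang and Shen estimates the mean field state by averaging runs of one agent under the sum $K+K_s$ of the two optimal gains. This gain stabilizes the mean. We ask for which costs it stabilizes the agent, whatever the unknown plant may be. We assume exact gains, an infinite horizon, and the standard stabilizability and observability conditions. For state dimension $n\ge2$, state weight $Q\ge0$ and coupling matrix $\Gamma$, the necessary and sufficient condition is $(I-\Gamma)^TQ(I-\Gamma)\le2Q$. If it fails, with $n\ge3$, $Q>0$ and $I-\Gamma$ invertible, then for some open-loop stable plant the resulting policy has infinite social cost with probability one, for almost every initial mean and any number of runs. For $n\ge2$ we also find the exact condition for a group of $M$ agents that feed back their average. Finally, when $(I-\Gamma)^TQ(I-\Gamma)\le\rho Q$ with $1\le\rho<2M$, we bound the sampling loss with a plant-independent constant, which is optimal for $M=1$.

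## 1 Introduction

In mean field (MF) social control, each agent combines feedback of its own state with a feedforward signal computed from the MF state. When the dynamics are unknown, this state has to be obtained from experiments. This paper determines when the simplest such experiment is stable.

### 1.1 Social optimum and model-free methods

Decentralized social optima in linear quadratic Gaussian (LQG) models were constructed in [2], and multiplicative noise was treated in [3,4]. The optimality guarantees for these decentralized policies are asymptotic in the population size, with constants that depend on the plant.

Xu, Wang and Shen [1] learn the feedback gain $K$ and the feedforward gain $K_s$ from the data of a single agent. They offer two ways to compute the MF state. One identifies the drift matrices under an invertibility assumption. The other drives one agent by $u=-(K+K_s)x$ and averages independent runs. Later work treats finite populations [5], inverse reinforcement learning [6], and the search for an initial stabilizer [7].

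### 1.2 Stability margins and multiplicative noise

The classical plant-independent guarantees for optimal regulators are Kalman's inequality [8] and the associated gain and phase margins [9]. They concern perturbations of the loop for which the gain was designed. The contraction estimate in Lemma 3.1 is a relative of Kalman's inequality.

Mean square stability can be tested by asking whether injected noise reproduces itself with gain below one [10,11]. Lemma 3.2 adapts this idea. The destabilizing effect of rotational Itô noise, used in Section 3.3, is also classical; see [12].

### 1.3 Motivation and contribution

The Monte Carlo step in [1] is justified by the law of large numbers at each fixed time, whereas the social cost depends on the whole trajectory. Moreover, $K+K_s$ is designed for the noiseless mean but is applied to a noisy agent. Does it stabilize that agent? A model-free user knows only the cost, so a useful answer must hold for all plants at once. To our knowledge, this question has not been studied.

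Write $\tilde Q=(I-\Gamma)^TQ(I-\Gamma)$. In the setting of Section 2, the results are as follows.

1) For $n\ge2$, the gain $K+K_s$ stabilizes every plant if and only if $\tilde Q\le2Q$. Theorem 3.1 gives the exact condition for every group size $M$. For $Q>0$, $\Gamma=\gamma I$ and $n,M\ge2$, it reads $|1-\gamma|\le\sqrt M+\sqrt{M-1}$.

2) For $n\ge3$ and $Q,\tilde Q>0$, the same constant 2 is the threshold for almost sure failure of the Monte Carlo step. Taking more runs does not help (Theorem 3.2).

3) If $\tilde Q\le\rho Q$ with $1\le\rho<2$, then $N_s$ runs give an expected relative loss of at most $1/((2-\rho)N_s)$ in the large-population limit. The constant in the underlying inequality is optimal. Groups of $M>\rho/2$ agents give a similar bound for any $\rho\ge1$ (Theorem 3.3).

Section 2 formulates the problem, Section 3 proves the results, Section 4 gives examples, and Section 5 concludes.

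### 1.4 Notations

$\mathbb S^n$ is the space of symmetric $n\times n$ matrices. For a symmetric, possibly indefinite matrix $H$, we write $|x|_H^2=x^THx$ for vectors and $\|x\|_H^2=\int_0^\infty|x(t)|_H^2\,dt$ for functions. $L_2$ denotes the square integrable functions on $[0,\infty)$.

## 2 Problem Description and Preliminaries

There are $N$ agents with states $x_i\in\mathbb R^n$, inputs $u_i\in\mathbb R^m$ and independent scalar Brownian motions $w_i$. Their dynamics and social cost are
$$dx_i=(Ax_i+Bu_i)\,dt+(Cx_i+Du_i)\,dw_i,\tag{1}$$
$$J_{\rm soc}(u)=\sum_{i=1}^NE\big[\|x_i-\Gamma x_{(N)}\|_Q^2+\|u_i\|_R^2\big],\qquad x_{(N)}=\frac1N\sum_{i=1}^Nx_i.$$
Here $Q\ge0$, $R>0$ and $\tilde Q\neq0$. Put $W=\tilde Q-Q$, which is $-Q_\Gamma$ in [1]. Then
$$\sum_i|x_i-\Gamma x_{(N)}|_Q^2=\sum_i|x_i|_Q^2+N|x_{(N)}|_W^2.\tag{2}$$

We use the following assumptions from [1].

**(A1)** The initial states are independent of one another and of the noises, with common mean $\bar x_0$ and uniformly bounded second moments.

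**(A2)** Some constant feedback gain makes (1) mean square stable, that is, $E|x_i(t)|^2\to0$ from every initial state.

**(A3)** The pair $(A,\sqrt Q(I-\Gamma))$ is observable. Also, $[A,C;\sqrt Q]$ is exactly observable: with zero input, $\sqrt Qx_i\equiv0$ a.s. forces $x_i(0)=0$.

A plant $(A,B,C,D)$ satisfying (A2) and (A3) is called *regular*. Consider the Riccati equations
$$A^TP+PA+C^TPC+Q=K^T\Upsilon K,\qquad A^T\Pi+\Pi A+C^TPC+\tilde Q=L^T\Upsilon L,$$
where
$$\Upsilon=R+D^TPD,\quad K=\Upsilon^{-1}(B^TP+D^TPC),\quad L=\Upsilon^{-1}(B^T\Pi+D^TPC).$$
Set $S=\Pi-P$ and $K_s=\Upsilon^{-1}B^TS$, so that $L=K+K_s$. Write $A_K=A-BK$ and $C_K=C-DK$, and define $A_L,C_L$ likewise.

For a regular plant, both equations have unique positive definite solutions and $K$ is a mean square stabilizer; see [1, Remark 2.1] and [3,13]. Hence $A_K$ is Hurwitz. So is $A_L$, because $L$ is the deterministic regulator gain for the running cost $|x|_{\tilde Q}^2+|u|_R^2+|Cx+Du|_P^2$.

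Completing squares and subtracting the two equations give
$$2x^TP(Ax+Bu)+|Cx+Du|_P^2+|x|_Q^2+|u|_R^2=|u+Kx|_\Upsilon^2,\tag{3}$$
$$2x^T\Pi(Ax+Bu)+|Cx+Du|_P^2+|x|_{\tilde Q}^2+|u|_R^2=|u+Lx|_\Upsilon^2,\tag{4}$$
$$A_K^TS+SA_L+W=0.\tag{5}$$
The MF state is $\bar x(t)=e^{A_Lt}\bar x_0$. The asymptotically socially optimal policy of [1,3] is $u_i^o=-Kx_i-K_s\bar x$.

**Definition 2.1.** An *$M$-group* consists of $M$ agents (1) with inputs $u_j=-Kx_j-K_sx_{(M)}$. The weights are *$M$-safe* if the $M$-group is mean square stable for every regular plant.

**Definition 2.2.** Run an $M$-group $N_s$ times independently, with all agents starting at $\bar x_0$. Let $\hat x$ be the average of the $N_s$ trajectories $x_{(M)}$. The *sampled policy* is $\hat u_i=-Kx_i-K_s\hat x$. It is applied to a population independent of the samples, and $J_{\rm soc}(\hat u)$ denotes its cost given the samples.

The case $M=1$ is the Monte Carlo step of [1, Algorithm 1] with exact gains.

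Two standard results will be used.

- **S-lemma [14].** Let $f,g$ be real quadratic forms, with $g$ positive somewhere. Then $f\ge0$ on $\{g\ge0\}$ if and only if $f-\mu g\ge0$ for some $\mu\ge0$.
- **Bounded real lemma [15].** If $A$ is Hurwitz and $\sup_\omega|\sqrt Q(i\omega I-A)^{-1}b|<\theta$, then $A^TP+PA+\theta^{-2}Pbb^TP+Q=0$ has a solution $P\ge0$.

## 3 Plant-Independent Analysis of Mean Field Sampling

### 3.1 Energy identities

Define
$$H_L=\int_0^\infty e^{A_L^Tt}C_L^TPC_Le^{A_Lt}\,dt,\qquad \Delta_M=MP-H_L-(M-1)H_K,$$
with $H_K$ defined like $H_L$. Let $(\mathcal G\phi)(t)=\int_0^te^{A_K(t-s)}B\phi(s)\,ds$. The following quadratic forms on $\mathbb R^{2n}$ involve only the weights:
$$f_M(x,q)=|x|_Q^2+(M-1)|x+q|_Q^2-x^TWq,\qquad g(x,q)=x^TWq-|q|_Q^2.$$

**Lemma 3.1.** For a regular plant, $H_L\le\Pi$ and $\|\mathcal G\phi\|_Q\le\|\phi\|_\Upsilon$ for all $\phi\in L_2$. For $\xi\in\mathbb R^n$, put
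$$x=e^{A_Lt}\xi,\qquad x^0=e^{A_Kt}\xi,\qquad v=K_sx,\qquad q=x^0-x.\tag{6}$$
Then $q=\mathcal Gv$, and:

1) $\|v\|_\Upsilon^2=\int_0^\infty x^TWq\,dt$.

2) $\int_0^\infty g(x,q)\,dt=\|v\|_\Upsilon^2-\|q\|_Q^2\ge\|Lx-Kx^0\|_R^2$.

3) $|\xi|_{\Delta_M}^2=\int_0^\infty f_M(x,q)\,dt+\|Lx\|_R^2+(M-1)\|Kx^0\|_R^2$.

*Proof.* Integrating (4) along $(x,-Lx)$ gives $H_L\le\Pi$. Integrating (3) along the state $\mathcal G\phi$ with input $\phi-K\mathcal G\phi$ gives
$$\|\phi\|_\Upsilon^2\ge\|\mathcal G\phi\|_Q^2+\|\phi-K\mathcal G\phi\|_R^2.\tag{7}$$
Since $\dot q=A_Kq+Bv$ and $q(0)=0$, we have $q=\mathcal Gv$. By (5),
$$\frac d{dt}(q^TSx)=-q^TWx+|v|_\Upsilon^2,$$
and integration proves 1). Item 2) follows from 1) and (7), because $v-Kq=Lx-Kx^0$.

Finally, integrating (3) along $(x,-Lx)$ and $(x^0,-Kx^0)$ gives
$$|\xi|_{P-H_L}^2=\|x\|_Q^2+\|Lx\|_R^2-\|v\|_\Upsilon^2,\qquad |\xi|_{P-H_K}^2=\|x^0\|_Q^2+\|Kx^0\|_R^2.\tag{8}$$
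Together with 1), this proves 3). $\square$

For an $M$-group, put $y_j=x_j-x_{(M)}$ and $\zeta_j=Cx_j+Du_j=C_Ky_j+C_Lx_{(M)}$. Define
$$X=E[x_{(M)}x_{(M)}^T],\qquad Y=\frac1M\sum_jE[y_jy_j^T],\qquad Z=\frac1M\sum_jE[\zeta_j\zeta_j^T].$$
Since $\sum_jy_j=0$, we have $Z=C_LXC_L^T+C_KYC_K^T$. Itô's formula gives
$$\dot X=A_LX+XA_L^T+\tfrac1MZ,\qquad \dot Y=A_KY+YA_K^T+\big(1-\tfrac1M\big)Z.\tag{9}$$
For $M=1$ we omit $Y$, which vanishes. The moments of deterministic initial states span the state space of (9). Thus the group is mean square stable exactly when (9) is asymptotically stable.

**Lemma 3.2.** Let the plant be regular.

1) If $\Delta_M>0$, the $M$-group is mean square stable. If, in addition, all agents start at $\bar x_0$, then $\frac1M\int_0^\infty\operatorname{tr}(\Delta_MZ)\,dt=|\bar x_0|_{H_L}^2$.

2) If all columns of $C$ and $D$ are multiples of a vector $d$ with $|d|_{\Delta_M}^2<0$, then (9) has a positive eigenvalue.

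*Proof.* 1) The function $V=\operatorname{tr}(H_LX+H_KY)\ge0$ satisfies $\dot V=-\operatorname{tr}(\Delta_MZ)/M$. Hence $Z$ is integrable. As $A_K$ and $A_L$ are Hurwitz, (9) gives $X,Y\to0$. Integrating $\dot V$ gives the identity.

2) Normalize $|d|_P=1$. For $\alpha\ge0$, put
$$X_\alpha=\frac1M\int_0^\infty e^{-\alpha t}e^{A_Lt}dd^Te^{A_L^Tt}dt,\qquad Y_\alpha=\frac{M-1}M\int_0^\infty e^{-\alpha t}e^{A_Kt}dd^Te^{A_K^Tt}dt.$$
Then $C_LX_\alpha C_L^T+C_KY_\alpha C_K^T=\chi(\alpha)dd^T$ for a continuous scalar function $\chi$. It satisfies $\chi(0)=1-|d|_{\Delta_M}^2/M>1$ and $\chi(\infty)=0$. Choose $\alpha>0$ with $\chi(\alpha)=1$. Then $e^{\alpha t}(X_\alpha,Y_\alpha)$ solves (9). $\square$

### 3.2 Exact condition on the weights

Let
$$a_\pm(\mu)=\frac{\sqrt M\pm\sqrt{M-1+\mu}}{\sqrt{1+\mu}},$$
and consider the condition
$$a_-(\mu)^2\,Q\le\tilde Q\le a_+(\mu)^2\,Q\quad\text{for some }\mu\in[0,1].\tag{C$_M$}$$
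Taking $\mu=1$ shows that $\tilde Q\le2MQ$ implies (C$_M$).

**Lemma 3.3.**

1) (C$_M$) holds if and only if $f_M-\mu g\ge0$ for some $\mu\ge0$.

2) (C$_1$) is equivalent to $\tilde Q\le2Q$, and then $f_1-g\ge0$.

3) Let $Q>0$ and $M\ge2$. Let $\sigma_{\max},\sigma_{\min}$ be the extreme singular values of $Q^{1/2}(I-\Gamma)Q^{-1/2}$, and put $\sigma_0=\min\{\sigma_{\min},1/\sigma_{\max}\}$. Then (C$_M$) is equivalent to
$$M\ge\frac{(\sigma_{\max}+\sigma_0)^2}{2(1+\sigma_{\max}\sigma_0)}.\tag{10}$$

The proof is in Appendix A.

We next build the plants that will show necessity. They have a fast controlled mode and a slow mode into which all noise is injected.

**Test plants.** Take linearly independent $x_*,b\in\mathbb R^n$ and a number $\theta$ with
$$x_*^TWb=1,\qquad |b|_Q<\theta<1.\tag{11}$$
After a change of input coordinates, $R=(1-\theta^2)I$. Only the first input will act, so we may take $m=1$ and $B=b$.

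Put $h=x_*+b$ and $\lambda=(1+|b|_W^2)^{1/2}$, which is positive because $W\ge-Q$. For $0<\varepsilon<\min\{1,\lambda\}$, let $Ah=-\varepsilon h$, and let $A=-I$ on a complementary hyperplane containing $b$.

Set $k=(\lambda I-A^T)^{-1}Wb$. Since $b^TWb=\lambda^2-1$ and $b^TWh=\lambda^2$,
$$k^Tb=\lambda-1,\qquad k^Th=\frac{\lambda^2}{\lambda+\varepsilon}.$$
The solution of $A^TS+SA=kk^T-W$ satisfies $(A^T-I)Sb=(A^T-I)k$, so $Sb=k$. The matrix $A_L=A-bk^T$ satisfies $A_Lb=-\lambda b$ and agrees with $A$ modulo $b$, so it is Hurwitz. Therefore $S$ is the unique stabilizing solution of
$$A^TS+SA-Sbb^TS+W=0.\tag{12}$$

With $\tau=\lambda^2/(\lambda^2-\varepsilon^2)$ and $\xi=h-\tau b$, direct substitution gives
$$A_L\xi=-\varepsilon\xi,\qquad k^T\xi=\tau(1-\varepsilon),\qquad e^{At}\xi=e^{-\varepsilon t}h-\tau e^{-t}b.\tag{13}$$
Define
$$\mathcal E_M=\|e^{A_Lt}\xi\|_Q^2-\theta^2\|k^Te^{A_Lt}\xi\|^2+(M-1)\|e^{At}\xi\|_Q^2.$$
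As $\varepsilon\to0$, we have $\tau\to1$ and $\xi\to x_*$. Thus
$$2\varepsilon\,\mathcal E_M\to|x_*|_Q^2+(M-1)|h|_Q^2-\theta^2=f_M(x_*,b)+1-\theta^2.\tag{14}$$

**Lemma 3.4.** Suppose $(A,Q)$ and $(A,\tilde Q)$ are observable. Then
$$A^TP+PA+\theta^{-2}Pbb^TP+Q=0\tag{15}$$
has a solution $P>0$. With $d=\xi/|\xi|_P$, the plant
$$(A,\ b,\ -\theta^{-1}db^TP,\ \theta d)$$
is regular and has $K=0$, $\Upsilon=1$, $K_s=k^T$ and $|\xi|_{\Delta_M}^2=\mathcal E_M$.

The same conclusions hold for any sufficiently small perturbation of $A$ with these two observability properties. In that case $\xi$ is kept fixed and $k=Sb$ is recomputed from (12).

*Proof.* We have $|\sqrt Q(i\omega I-A)^{-1}b|\le|b|_Q<\theta$, so the bounded real lemma provides $P$. It dominates the observability Gramian of $(A,\sqrt Q)$, so $P>0$. The chosen $C,D$ satisfy
$$A^TP+PA+C^TPC+Q=0,\qquad B^TP+D^TPC=0,\qquad R+D^TPD=1.\tag{16}$$
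The matrix $P-\int_0^\infty e^{A^Tt}C^TPCe^{At}dt$ equals that Gramian. The argument of Lemma 3.2(1), applied to $(A,C)$, therefore shows that the open loop is mean square stable. Exact observability follows from observability of $(A,Q)$ by taking expectations.

Hence the plant is regular, and (16) gives $K=0$ and $\Upsilon=1$. Equation (5) becomes (12), so $K_s=k^T$. Formula (8) gives $|\xi|_{\Delta_M}^2=\mathcal E_M$.

Under small perturbations, $A$ stays Hurwitz and the strict frequency bound persists. The stabilizing solution of (12) persists and varies continuously, by the implicit function theorem. So the same proof applies. $\square$

**Theorem 3.1.** If (C$_M$) holds, the weights are $M$-safe. If $n\ge2$ and (C$_M$) fails, the $M$-group is mean square unstable for a nonempty open set of regular plants. In particular, for $n\ge2$, the gain $K+K_s$ is a mean square stabilizer of every regular plant if and only if
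$$(I-\Gamma)^TQ(I-\Gamma)\le2Q.$$

*Proof. Sufficiency.* By Lemma 3.3, choose $\mu\ge0$ with $f_M-\mu g\ge0$, taking $\mu=1$ if $M=1$. Lemma 3.1 gives, for every $\xi$,
$$|\xi|_{\Delta_M}^2\ge\mu\|Lx-Kx^0\|_R^2+\|Lx\|_R^2+(M-1)\|Kx^0\|_R^2\ge0.$$
Suppose the left side is zero. Then $Lx\equiv0$ and $Kx^0\equiv0$, so $x=x^0=e^{At}\xi$ and $q\equiv0$. Lemma 3.1(3) now gives $\|x\|_Q=0$. By (C$_M$), also $\|x\|_{\tilde Q}=0$, and (A3) forces $\xi=0$. Thus $\Delta_M>0$, and Lemma 3.2(1) applies.

*Necessity.* If (C$_M$) fails, then $W\ne0$, so $g$ is positive somewhere. By the S-lemma and Lemma 3.3(1), some pair $(x_*,b)$ has $g\ge0$ and $f_M<0$. Adding a small multiple, of suitable sign, of a point where $g>0$ makes both inequalities strict. Since $n\ge2$, a further small change makes $x_*,b$ linearly independent.

Scale the pair so that $x_*^TWb=1$. Then $|b|_Q<1$. Choose $\theta$ close enough to 1 that (11) holds and the limit in (14) is negative. Fix $\varepsilon$ with $\mathcal E_M<0$.

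As $Q$ and $\tilde Q$ are nonzero, both pairs in Lemma 3.4 are observable for a dense set of matrices $A$. Since $\mathcal E_M$ is continuous in $A$, that lemma gives a regular plant with $|d|_{\Delta_M}^2<0$. By Lemma 3.2(2), system (9) has a positive eigenvalue. Nearby plants are regular and their gains vary continuously, so the instability persists. $\square$

**Remark 3.1.** With $M=N$, Theorem 3.1 also says how large a population must be before the limiting gains can be used with the measured average on an arbitrary regular plant. For $n\ge2$, the condition does not involve $R$ or $m$.

**Remark 3.2.** Scalar plants do not reveal these thresholds. Let $n=1$, $Q=1$ and $a=|1-\Gamma|>1$, and put $r=A_L/A_K$. By (5), $r^2=1+(a^2-1)B\Upsilon^{-1}B^T/A_K^2$, so (7) gives $1\le r\le a$. By (8),
$$2|A_L|\Delta_M=1+(M-1)r-(a^2-1)\frac{r-1}{r+1}+|L|_R^2+(M-1)r|K|_R^2.$$
Every $r\in(1,a)$ is attained by the plant in Lemma 3.4 with $A=-1$, $b^2=(r^2-1)/(a^2-1)$ and $d=P^{-1/2}$. Its last two terms vanish as $\theta\to1$. Minimizing over $r$ shows that the critical value of $a$ is 2 for $M=1$, and $\sqrt{2M}+\sqrt{M-1}$ for $M\ge2$.

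### 3.3 Almost sure failure of single-agent sampling

Mean square instability can be caused by rare paths that a simulation never sees. The next result shows that failure on almost every path begins at the same threshold.

**Theorem 3.2.** Let $n\ge3$, let $Q>0$, let $I-\Gamma$ be invertible, and suppose $\tilde Q\not\le2Q$. Then there is a regular plant, mean square stable in open loop, with the following property. For $M=1$, Lebesgue almost every $\bar x_0$, and all $N_s,N\ge1$, with probability one all $N_s$ runs diverge exponentially and $J_{\rm soc}(\hat u)=\infty$.

*Proof. Step 1: adding a mode.* Choose a basis orthogonal for both $Q$ and $\tilde Q$. Let $\mathcal V$ be the span of two basis vectors, and construct an unperturbed test plant on $\mathcal V$. This gives $A,P,b,k,d$ on $\mathcal V$.

Scale a third basis vector $e$ so that $|e|_Q^2=\delta\in(0,2\varepsilon)$. Extend $A$ and $P$ block diagonally by $Ae=-\varepsilon e$ and $|e|_P=1$. On the remaining basis vectors, put $A=-I$ and $P=Q/2$. Keep $B=b$, and replace the diffusion coefficient by
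$$Cx+Du=(\theta u-\theta^{-1}b^TPx)\,e-\beta_2(e^TPx)\,d,\qquad\beta_2^2=2\varepsilon-\delta.\tag{17}$$
The vectors $d,e$ are $P$-orthonormal, so (16) still holds. Since $Q,\tilde Q>0$, the plant is regular and open-loop stable. It has $K=0$ and $K_s=k^T$, with $k^T$ extended by zero on the other basis vectors.

For some real $\beta_1,\beta_3$ independent of $\delta$,
$$C_Ld=\beta_1e,\qquad C_Le=-\beta_2d,\qquad C_Lb=\beta_3e.$$
Since $A_Ld=-\varepsilon d$, formula (8) gives
$$1-\frac{\beta_1^2}{2\varepsilon}=|d|_{\Delta_1}^2=\frac{\mathcal E_1}{|\xi|_P^2}.\tag{18}$$
Under $u=-Lx$, the coordinates $\eta,s,r$ of $x$ along $b,d,e$ satisfy
$$d\eta=-\lambda\eta\,dt,\qquad ds=-\varepsilon s\,dt-\beta_2r\,dw,\qquad dr=-\varepsilon r\,dt+(\beta_1s+\beta_3\eta)\,dw.\tag{19}$$

*Step 2: divergence of one run.* Choose $\mathcal V$ so that $\tilde Q\not\le2Q$ on it. As in Theorem 3.1, arrange $\mathcal E_1<0$, so that $\beta_1^2>2\varepsilon$. Take $\delta$ small and choose the sign of $\beta_2$ so that $\beta_1\beta_2>2\varepsilon$. Put
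$$\beta=\sqrt{\beta_1\beta_2},\qquad\alpha=\frac{\beta^2}2-\varepsilon>0,\qquad z=s+\frac{\beta_3}{\beta_1}\eta+i\frac{\beta_2}\beta r.$$
Then $dz=(-\varepsilon z+\kappa\eta)\,dt+i\beta z\,dw$, where $\kappa=(\varepsilon-\lambda)\beta_3/\beta_1$. Variation of constants gives, as $t\to\infty$,
$$z(t)=e^{\alpha t+i\beta w(t)}\big(z_\infty+o(1)\big),\qquad z_\infty=z(0)+\kappa\eta(0)\int_0^\infty e^{-(\lambda+\alpha)t-i\beta w(t)}dt.$$
For each Brownian path, $z_\infty$ is a real-linear function of $\bar x_0$ that equals 1 at $\bar x_0=d$. By Fubini's theorem, for almost every $\bar x_0$ we have $z_\infty\ne0$ a.s. Each run then diverges at rate $\alpha$.

*Step 3: averaging.* The signal $K_sx$ equals $(k^Td)\operatorname{Re}z$ plus a multiple of $\eta$, and $k^Td\ne0$ by (13). Indexing the runs by $j$, we obtain
$$e^{-\alpha t}K_s\hat x(t)=\frac{k^Td}{N_s}\operatorname{Re}\sum_{j=1}^{N_s}z_\infty^je^{i\beta w_j(t)}+o(1).$$
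By ergodicity of Brownian motion on the circle, the time averages of $e^{2i\beta w_j}$ and of $e^{i\beta(w_j\pm w_l)}$, $j\ne l$, tend to zero a.s. Hence the time average of $|e^{-\alpha t}K_s\hat x|^2$ tends to
$$\frac{(k^Td)^2}{2N_s^2}\sum_j|z_\infty^j|^2>0.$$
Thus $\hat u_i=-K_s\hat x\notin L_2$ a.s. Since $R>0$, the social cost is infinite. $\square$

**Remark 3.3.** This does not contradict the fixed-time law of large numbers in [1]. It also does not concern the identification-based alternative given there, or estimates truncated at a finite horizon.

### 3.4 Mean field state computation with a guaranteed loss

**Theorem 3.3.** Assume (A1), and let $\tilde Q\le\rho Q$ with $1\le\rho<2M$. For every regular plant and all $N,N_s\ge1$,
$$\frac{EJ_{\rm soc}(\hat u)-J_{\rm soc}(u^o)}N\le\frac c{N_s}\,|\bar x_0|_\Pi^2,\qquad c=\max\Big\{\frac M{2M-\rho},\ 1+\frac{\rho-1}N\Big\}.\tag{20}$$
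For $M=1$, we have $c=1/(2-\rho)$, and no smaller constant depending only on $\rho$ is valid.

*Proof. Step 1: the loss as a quadratic form.* The group is stable by Theorem 3.1, whose proof gives $\Delta_M>0$. Hence $\phi=K_s(\hat x-\bar x)$ is centered and $E\|\phi\|^2<\infty$.

The cost is quadratic in $\phi$, and its linear part has mean zero. Its quadratic part is the social cost of agents $\tilde x_i$ that start at zero and use the inputs $-K\tilde x_i-\phi$. For fixed $\phi$, these agents are independent and identically distributed, with mean $-\mathcal G\phi$. Itô's formula and (3) give
$$E\big[\|\tilde x_1\|_Q^2+\|K\tilde x_1+\phi\|_R^2\big]=\|\phi\|_\Upsilon^2.$$
By (2), the quadratic part per agent is therefore
$$\|\phi\|_\Upsilon^2+\|\mathcal G\phi\|_W^2+\frac1NE\|\tilde x_1+\mathcal G\phi\|_W^2.\tag{21}$$
Since $W\le(\rho-1)Q$, the last term is at most $\vartheta(\|\phi\|_\Upsilon^2-\|\mathcal G\phi\|_Q^2)$, where $\vartheta=(\rho-1)/N$.

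*Step 2: averaging over the samples.* In one run,
$$x_{(M)}(t)-\bar x(t)=\frac1M\sum_j\int_0^te^{A_L(t-s)}\zeta_j(s)\,dw_j(s).$$
Applying $K_s$ or $\mathcal GK_s$ replaces the response $x$ in (6) by $v$ or $q$, respectively. Define $\Lambda_\vartheta\in\mathbb S^n$ by
$$|\xi|_{\Lambda_\vartheta}^2=\|v\|_\Upsilon^2+\|q\|_W^2+\vartheta\big(\|v\|_\Upsilon^2-\|q\|_Q^2\big)=\|q\|_{\tilde Q}^2+(1+\vartheta)\int_0^\infty g(x,q)\,dt.$$
By the Itô isometry, the left side of (20) is at most
$$\frac1{MN_s}\int_0^\infty\operatorname{tr}(\Lambda_\vartheta Z)\,dt.\tag{22}$$
By (21), it converges to (22) with $\vartheta=0$ as $N\to\infty$.

*Step 3: comparison with $\Delta_M$.* With $p=x+q$, and using $Q\ge\tilde Q/\rho$,
$$f_M-g=M|p|_Q^2-2p^T\tilde Qq+2|q|_{\tilde Q}^2\ge\Big(2-\frac\rho M\Big)|q|_{\tilde Q}^2.$$
Since $\int g\,dt\ge0$ and $1+\vartheta\le c$, Lemma 3.1(3) gives
$$|\xi|_{\Lambda_\vartheta}^2\le c\int_0^\infty f_M\,dt\le c|\xi|_{\Delta_M}^2.$$
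Lemma 3.2(1) and $H_L\le\Pi$ now prove (20). For $M=1$, the maximum defining $c$ is $1/(2-\rho)$, because $\rho(2-\rho)\le1$.

*Step 4: optimality for $M=1$.* Let $n=3$, $Q=I$ and $I-\Gamma=\operatorname{diag}(\rho,\rho',1)^{1/2}$, with $0<\rho'<1$. Use the plant (17), with $\mathcal V$ the first coordinate plane, and take $\bar x_0=e$. Put $h_j=\beta_j^2/(2\varepsilon)$ for $j=1,2$. Here $\eta\equiv0$, and integrating the second moments of (19) gives
$$\beta_2^2\int_0^\infty Er^2\,dt=\frac{h_2}{1-h_1h_2}.$$
For $\xi=e$, both $v$ and $q$ vanish, so $\Lambda_0e=0$. Thus $N_s$ times the limiting loss equals $|d|_{\Lambda_0}^2h_2/(1-h_1h_2)$.

Let $\delta\to0$. Then $h_2\to1$, and (4) gives $|e|_\Pi^2=(\beta_2^2+|e|_{\tilde Q}^2)/(2\varepsilon)=1$. By (18), every valid constant is at least $|\xi|_{\Lambda_0}^2/\mathcal E_1$, with $\xi$ as in (13). For this $\xi$,
$$v=\tau(1-\varepsilon)e^{-\varepsilon t},\qquad q=\tau(e^{-\varepsilon t}-e^{-t})b.$$
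Letting $\varepsilon\to0$ and then $\theta\to1$, and using (14), the lower bound becomes
$$\frac{1+|b|_W^2}{|x_*|^2-1}.$$
Choose $b=\ell(\sin\psi,\cos\psi,0)^T$ and $x_*=Wb/|Wb|^2$, with $0<\ell<1$ and $0<\psi<\pi/2$. These vectors are linearly independent and satisfy (11) for $\theta>\ell$. As $\ell\to1$ and $\rho'\to0$, the quotient tends to
$$\frac{1-\rho(2-\rho)\sin^2\psi}{2-\rho}.$$
Letting $\psi\to0$ completes the proof. $\square$

**Remark 3.4.** By (5), $\|K_s\bar x\|_\Upsilon^2+\|\bar x\|_W^2=|\bar x_0|_S^2$. With (2) and (3), this gives
$$\frac{J_{\rm soc}(u^o)}N=\frac1N\sum_iE|x_i(0)|_P^2+|\bar x_0|_S^2+O(1/N)\ge|\bar x_0|_\Pi^2-O(1/N).$$
So (20) bounds the *relative* loss in the large-population limit.

The experiment can now be sized from the cost alone.

**Algorithm 1 (MF state computation with a guaranteed loss).**

1. Choose a tolerance $\epsilon_0>0$ and $\rho\ge1$ with $\tilde Q\le\rho Q$. Such a $\rho$ exists whenever $Q>0$.
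2. Choose an integer $M>\rho/2$, and put $N_s=\lceil c/\epsilon_0\rceil$. For example, $M=\lceil\rho\rceil$ gives $c=1+(\rho-1)/N$.
3. Run the $M$-group $N_s$ times from $\bar x_0$, and average the trajectories to obtain $\hat x$.
4. Apply $\hat u_i=-Kx_i-K_s\hat x$ to the population.

With exact gains, the expected loss per agent is at most $\epsilon_0|\bar x_0|_\Pi^2$.

## 4 Illustrative Examples

The simulation in [1] uses $\Gamma=0.9I$, so $\tilde Q=0.01Q$ and Theorem 3.3 applies with $\rho=M=1$. With exact gains, 100 runs cause an expected relative loss of at most 1% in the large-population limit. This holds for every regular plant with those weights.

Reversing the sign to $\Gamma=-0.9I$ gives $\tilde Q=3.61Q$. Single-agent sampling is then unstable for some plants, whereas groups of two are stable for all regular plants by (10).

Failure can also be checked by hand. Let $n=m=2$, let $J$ be the rotation by a right angle, and take
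$$A=-I,\quad B=I,\quad C=-J,\quad D=J,\quad Q=I,\quad R=2I,\quad\Gamma=-4I.$$
Then $P=I$, $\Upsilon=3I$, $\Pi=7I$, $K=0$ and $K_s=2I$. The sampling agent obeys $dx=-3x\,dt-3Jx\,dw$, so
$$Ex(t)=e^{-3t}\bar x_0,\qquad |x(t)|=e^{3t/2}|\bar x_0|\quad\text{a.s.}$$
The mean decays while the runs grow. Here $\Delta_M=\frac{M-2}2I$, so three agents suffice for this plant. By (10), seven is the smallest group size that works for every regular plant with these weights.

## 5 Conclusion

For $n\ge2$, the cost weights determine exactly whether the mean field can be sampled stably on every regular plant. For one agent the condition is $(I-\Gamma)^TQ(I-\Gamma)\le2Q$, and for a group it is (C$_M$). Under the conditions of Theorem 3.3, the number of runs needed for a given relative accuracy is also independent of the plant and of the dimensions. These results assume exact gains and $Q\ge0$, $R>0$. Errors in the learned gains and indefinite weights are not covered.

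## Appendix A. Proof of Lemma 3.3

1) Put $\nu=M-1+\mu$ and $F=(M+\nu)Q-(1+\mu)\tilde Q$. Expanding gives
$$f_M-\mu g=M|x|_Q^2+\nu|q|_Q^2+x^TFq.$$
This form is nonnegative exactly when $\pm F\le2\sqrt{M\nu}\,Q$. For $\nu>0$, this follows by substituting $\sqrt M\,x=y+y'$ and $\sqrt\nu\,q=y-y'$. For $\nu=0$, both statements say that $F=0$.

The two inequalities are $a_-(\mu)^2Q\le\tilde Q\le a_+(\mu)^2Q$. If $\mu>1$, then
$$a_+(\mu)^2\le\frac{2(M+\nu)}{1+\mu}\le2M=a_+(1)^2,$$
and $a_-(1)=0$. So $\mu$ may be replaced by 1.

2) For $M=1$, we have $a_+(\mu)^2=(1+\sqrt\mu)^2/(1+\mu)\le2$. Hence $\mu=1$ gives the weakest condition.

3) Let $M\ge2$. On $[0,1]$, the function $a_-$ is decreasing. The derivative of $a_+$ has the sign of $2-M-\sqrt{M\nu}<0$, so $a_+$ decreases from $\sqrt M+\sqrt{M-1}$ to $\sqrt{2M}$. Also,
$$a_+a_-=\frac{1-\mu}{1+\mu}\le1,\qquad(a_++a_-)^2=2M(1+a_+a_-).$$
Write $\sigma=\sigma_{\max}$ and $\varphi(s)=2M(1+\sigma s)-(\sigma+s)^2$. This function is strictly increasing on $[0,\sigma]$, and (10) says that $\varphi(\sigma_0)\ge0$. There are three cases.

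- If $\sigma\le\sqrt{2M}$, then (C$_M$) holds and $\varphi(\sigma_0)\ge\varphi(0)\ge0$.
- If $\sigma>\sqrt M+\sqrt{M-1}$, then (C$_M$) fails and $\varphi(\sigma_0)\le\varphi(1/\sigma)=4M-(\sigma+1/\sigma)^2<0$.
- Otherwise $\sigma=a_+(\mu)$ for a unique $\mu$, and (C$_M$) is equivalent to $\sigma_{\min}\ge a_-(\mu)$. Since $a_-(\mu)\le1/\sigma$ and $\varphi(a_-(\mu))=0$, this is equivalent to $\varphi(\sigma_0)\ge0$. $\square$
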